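\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\p}{\mathtt p}
\newcommand{\q}{\mathtt q}
\newcommand{\N}{\mathtt N}
\newcommand{\x}{\mathtt x}
\newcommand{\err}{\diamondsuit}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\wid}{wid}

\title{Effective dimension and minimax risk\\ in smooth nonlinear inverse problems}
\author{Claude}
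\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prediction risk in a linear inverse problem is determined by the singular values of the operator. We prove that the same holds for every sufficiently smooth nonlinear operator, with the singular values of its derivative taken point by point. Nothing is assumed about the singular vectors, and there is no concavity, warm start, identifiability or critical dimension condition. We obtain global finite sample bounds for the penalized MLE, for a calmed posterior and for the metric entropy of the image, in terms of the effective dimension of the linearized problems. The constants do not depend on the dimension of the parameter or of the data. Over Sobolev-type ellipsoids the bounds give the minimax rate without logarithmic loss, and the number of derivatives they require cannot be reduced. We also show that the ordinary Gaussian-prior posterior and calming with a Gaussian prior on the image can both lose a polynomial factor. The proofs rest on the monotonicity formula for the complexified graph of a Taylor polynomial.
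\end{abstract}

\noindent\emph{AMS 2020 Subject Classification:} Primary 62G20, 62F15. Secondary 41A46, 65J22.

\noindent\emph{Keywords:} effective dimension, calming, posterior concentration, minimax rate, metric entropy.

\tableofcontents

\section{Introduction}

The statistical theory of the nonlinear inverse problem
\begin{equation}\label{model0}
Y=A(f^*)+\sigma\varepsilon
\end{equation}
has developed along two lines. The first one is global. Nickl, van de Geer and Wang \cite{NGW} obtained rates for penalized least squares, and \cite{Nickl} gives an account of the parallel theory for Gaussian priors. The smoothing effect of $A$ enters there through a Lipschitz bound in one fixed weak norm. Thus a single operator has to dominate the Fisher information at all points. The papers \cite{KSV,Wang} use instead the form of the underlying differential equation.

The second line tries to avoid such structure. Spokoiny \cite{Sp19} proposed to measure the complexity of \eqref{model0} by its \emph{effective dimension}, a function of the eigenvalues of the Fisher information relative to the prior. His \emph{calming} device treats the image $A(f)$ as a separate parameter. The resulting bounds are local. They require a concave expected penalized log-likelihood, small third derivatives, and a Gaussian prior on the image whose effective dimension is comparable to that of the source. The later treatment \cite{Sp25} assumes a warm start and a critical dimension condition. The Laplace approximation bounds of \cite{KS} need a Hessian that varies little around the mode.

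This leaves open the question on which the second line rests: \emph{does the effective dimension by itself control a nonlinear problem?} The difficulty is that the singular vectors of $\nabla A(f)$ move with $f$. Each linearization may involve few directions while all of them together involve very many.

We give an affirmative answer, with a sharp smoothness threshold. Let $\F=\{f:\|G_0f\|\le1\}$ be an ellipsoid with semi-axes at most $j^{-\kappa}$. Let $A$ have a bounded $k$th derivative. Suppose that for each $f$ in a ball around $\F$, the singular values of $\nabla A(f)G_0^{-1}$ are at most $aj^{-\beta}$. If $\kappa,\beta>1/2$, then the $\eta$-entropy of $A(\F)$ is $O(\eta^{-1/b})$, and the penalized maximum likelihood estimator (pMLE) $\tilde f$ satisfies
\begin{equation}\label{headline}
\|A(\tilde f)-A(f^*)\|\lesssim\sigma^{2b/(2b+1)},\qquad b=\min(\beta,k\kappa).
\end{equation}
For $k\ge\beta/\kappa$ this is the rate of the linearized problem. It is minimax as soon as the order $j^{-\beta}$ is attained at one point of $\F/2$. For $k<\beta/\kappa$ the exponent cannot be improved, even among operators whose derivative has rank at most one. Plain linearization corresponds to $k=2$ and so reaches the exponent $\beta$ only if $\beta\le2\kappa$. The rate \eqref{headline} follows from finite sample bounds which assume no form of spectral decay.

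On the Bayesian side the existing procedures have to be modified. For a quadratic operator, every admissible Gaussian prior on the image may square the effective dimension. The ordinary posterior may stay at the exponent $b=2\kappa$ for every scaling of the prior, although the pMLE converges much faster. We construct an explicit calming which avoids both losses. For $k=3,4$ it models the image as
\[
2A(f)-\tfrac12\{A(f+h)+A(f-h)\},
\]
where $f$ and $h$ are independent draws from the original Gaussian prior.

The idea of the proofs is as follows. Weighted by the determinant of the penalized Fisher information, the marginal likelihood is a Gaussian integral over the graph of $A$. If this graph were a minimal submanifold, the monotonicity formula would bound the integral from below by its value for a flat graph, however large the curvature. Real graphs are rarely minimal, but complex ones always are. We therefore replace $A$ locally by a Taylor polynomial and integrate over complex parameters. A Bernstein--Walsh inequality for the minors of the Jacobian shows that this enlarges the effective dimension only by a constant factor.

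The monotonicity formula we use is a static case of Zhu's moving-centre version \cite{Zhu} of Huisken's formula \cite{Hu}. It is a Gaussian form of Lelong's area bound; see \cite{Kl} for related estimates. Approximating a smooth map by polynomials in order to bound the entropy of its values is Yomdin's method \cite{Yo,YC}. The closest infinite-dimensional results known to us are those of Lerario, Rizzi and Tiberio \cite{LRT}. They concern near-critical subsets of the domain, with constants that are exponential in the dimension of the domain and depend on that of the target. Our derivative bound holds on a whole ball, and we remove both dependences. Li and Zhang \cite{LZ} show that holomorphic maps preserve the width exponent $\kappa$ up to an arbitrarily small loss; this does not capture the gain from $\kappa$ to $\beta$. Imaginary Gaussian perturbations, and their emulation by extrapolation, appear in measurement error models \cite{St,CS}. We also use the method of mixtures \cite{Ro,APS}, the analysis of tempered posteriors \cite{Zh,BPY}, the link between small balls and entropy \cite{KL}, and the lower bound method of \cite{YB}.

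The upper bounds concern $A(f)$. Transferring them to $f$ requires a stability estimate, since our conditions allow $A$ to be non-injective. For the same reason we make no claim about Gaussian approximation of the posterior. Lower bounds for $f$ need no stability. We do not study the cost of computing the estimators.

Section~\ref{Ssetup} describes the model and the calmed posterior. Section~\ref{Smain} states the finite sample bounds. Section~\ref{Sfurther} treats confidence sets, minimax risk and sharpness. The proofs are in Section~\ref{Sproofs}, and auxiliary inequalities are in the appendix.

\section{Nonlinear inverse problems and calming}\label{Ssetup}

As in \cite{Sp19}, we work with a discretized operator $A:\R^m\to\R^n$. Both spaces carry Euclidean norms, which represent the chosen Hilbert norms. No constant will depend on $m$ or $n$. We observe
\[
Y=g^*+\sigma\varepsilon ,
\]
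where $g^*\in\R^n$ need not belong to the image of $A$. For a positive definite matrix $G$, the penalized log-likelihood and the penalized loss are
\[
\mathcal L_G(f)=-\frac{\|Y-A(f)\|^2}{2\sigma^2}-\frac{\|Gf\|^2}{2},\qquad
R(f)=\frac{\|A(f)-g^*\|^2}{\sigma^2}+\|Gf\|^2 .
\]
A pMLE maximizes $\mathcal L_G$ over a closed set, which need not be convex.

\subsection{Calming with a second source parameter}

Fix an integer $k\ge2$ and put $r=\lfloor(k-1)/2\rfloor$. Let $\alpha_l=\alpha_{-l}$, $|l|\le r$, solve the Vandermonde system $\sum_l\alpha_l\,l^{2j}=(-1)^j$, $j=0,\dots,r$. Then every real polynomial $\phi$ of degree at most $k-1$ satisfies
\begin{equation}\label{quad}
\sum_{|l|\le r}\alpha_l\,\phi(l)=\re\phi(i).
\end{equation}
Define the \emph{calmed operator}
\[
A_k(f,h)=\sum_{|l|\le r}\alpha_l\,A(f+lh).
\]
It uses at most $k$ evaluations of $A$ and no derivatives. If $k=2$ or if $A$ is linear, then $A_k(f,h)=A(f)$.

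Let $\pi$ be the prior under which $f$ and $h$ are independent $\mathcal N(0,G^{-2})$. Following \cite{Sp19}, introduce an image parameter $g$ with the fidelity term $\|Y-g\|^2/(2\sigma^2)$, and tie it to the source by the penalty $\lambda\|g-A_k(f,h)\|^2/2$. We take $\lambda=\sigma^{-2}$ and put no further prior on $g$. Integrating $g$ out gives the \emph{calmed posterior}
\begin{equation}\label{post}
\Pi(df,dh\mid Y)=\frac1{Z(Y)}\exp\Bigl\{-\frac{\|Y-A_k(f,h)\|^2}{4\sigma^2}\Bigr\}\,\pi(df,dh).
\end{equation}

\section{Global concentration}\label{Smain}

This section states the finite sample results. In them and in their proofs, $C$ denotes constants that depend only on $k$.

\subsection{Conditions}

\begin{description}
\item[$(E)$] $\E\exp\langle u,\varepsilon\rangle\le\exp(\|u\|^2/2)$ for all $u\in\R^n$.
\item[$(A_k)$] $A$ is $k$ times continuously differentiable, and $\|\nabla^kA(f)[u_1,\dots,u_k]\|\le L\prod_i\|u_i\|$ for all $f,u_1,\dots,u_k$.
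\end{description}

Both conditions are assumed throughout. The noise may be correlated and non-Gaussian. If $A$ and its first $k$ derivatives are bounded only on a ball, one can multiply $A$ by a smooth cut-off $\chi(\|f\|^2)$. This gives $(A_k)$ with a dimension-free constant and leaves $A$ unchanged on a smaller ball.

Let $P_c$ be the Taylor polynomial of $A$ at $c$ of degree $k-1$. Then
\begin{equation}\label{taylor}
\|A(f)-P_c(f)\|\le L\|f-c\|^k,\qquad \|\nabla A(f)-\nabla P_c(f)\|\le L\|f-c\|^{k-1}.
\end{equation}

\subsection{Effective dimension}

For a positive semidefinite matrix $B$, write $\ld B=\log\det(I+B)$. We define the effective dimension at $f$ by
\[
\p(f)=\ld\bigl(\sigma^{-2}\,\nabla A(f)\,G^{-2}\,\nabla A(f)^\top\bigr)=\sum_j\log(1+\lambda_j),
\]
where $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of the matrix in brackets. The effective dimension of the linearized problem in the sense of \cite{Sp19} is $\p_G(f)=\sum_j\lambda_j/(1+\lambda_j)$. One has $\p_G\le\p\le\{1+\log(1+\lambda_1)\}\p_G$, and the two are of the same order for polynomially decaying spectra.

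Fix a radius $\delta>0$. It enters the bounds but not the procedures. Let $\q$ be the smallest number $\q\ge1$ such that $\ld(\q\,\delta^{-2}G^{-2})\le\q$. This is the effective dimension needed to locate $f$ within the distance $\delta$ from direct observations. Put
\[
\err=\q+\frac{L^2\delta^{2k}}{\sigma^2},\qquad
\N(f)=\sup_{\|u\|\le\delta}\p(f+u)+\err .
\]
The term $\err$ is the price of nonlinearity. For large $k$ one may take $\delta$ to be a small power of $\sigma$, and then $\err$ is typically negligible. If $A$ is a polynomial of degree less than $k$, the choice $\delta^2\ge\tr G^{-2}$ gives $\err=1$.

\subsection{Main results}

The first result bounds the stochastic part of the log-likelihood on the whole parameter space.

\begin{theorem}\label{Tmle}
For every $\x>0$, with probability at least $1-2e^{-\x}$,
\begin{equation}\label{unif}
\sigma^{-1}\langle\varepsilon,A(f)-g^*\rangle\le\tfrac14R(f)+C\{\N(f)+\x\}\qquad\text{for all }f\in\R^m .
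\end{equation}
For any fixed $f^\circ$, with probability at least $1-3e^{-\x}$, every $\tilde f$ with $\mathcal L_G(\tilde f)\ge\mathcal L_G(f^\circ)$ satisfies
\begin{equation}\label{mle}
R(\tilde f)\le4R(f^\circ)+C\{\N(\tilde f)+\x\}.
\end{equation}
\end{theorem}

If $g^*=A(f^*)$ and $f^\circ=f^*$, then $R(f^\circ)=\|Gf^*\|^2$, and \eqref{mle} has the bias--variance form known from linear models. Its variance term is evaluated near the estimator and does not involve the unknown truth.

For the calmed posterior, only the effective dimension near a good approximation of the truth matters. Put $R^*=\inf_f\{R(f)+\N(f)\}$.

\begin{theorem}\label{Tpost}
For every $g^*\in\R^n$,
\begin{equation}\label{mass}
\int\exp\bigl\{-\sigma^{-2}\|A_k(f,h)-g^*\|^2\bigr\}\,d\pi\ge e^{-CR^*}.
\end{equation}
For every $\x>0$, with probability at least $1-2e^{-\x}$,
\begin{equation}\label{postconc}
\Pi\bigl(\sigma^{-2}\|A_k(f,h)-g^*\|^2>C(R^*+\x)\bigm|Y\bigr)\le e^{-\x}.
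\end{equation}
Let $f^\sharp=f^\sharp(f,h)$ be a measurable minimizer of $\sigma^{-2}\|A_k(f,h)-A(u)\|^2+\|Gu\|^2$ over $u$. Then \eqref{postconc} also holds with $R(f^\sharp)$ in place of $\sigma^{-2}\|A_k(f,h)-g^*\|^2$.
\end{theorem}

\begin{remark}
The proof of \eqref{postconc} uses the prior only through \eqref{mass}. If $G$ is drawn from a countable family with weights $w_G$, then \eqref{postconc} holds with $R^*+\log(1/w_G)$ for the best $G$. So the hierarchical calmed posterior adapts to unknown smoothness.
\end{remark}

The last result is deterministic. It is a dimension-free entropy bound of Sard--Yomdin type.

\begin{theorem}\label{Tent}
Suppose that $\N(f)+\|Gf\|^2\le\N_0$ for all $f$ in a set $\Upsilon$. Then $A(\Upsilon)$ can be covered by at most $e^{C\N_0}$ balls of radius $C\sigma\sqrt{\N_0}$.
\end{theorem}

\section{Further results}\label{Sfurther}

\subsection{Confidence sets}

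The normalizing constant in \eqref{post} gives a confidence set whose construction requires no knowledge of $L$, $\delta$ or $\N$:
\[
\mathcal E(\x)=\bigl\{f:\|Y-A(f)\|^2\le4\sigma^2\bigl(\x-\log Z(Y)\bigr)\bigr\}.
\]

\begin{corollary}\label{Cconf}
Let $g^*=A(f^*)$. Then $\P\{f^*\in\mathcal E(\x)\}\ge1-e^{-\x}$. With probability at least $1-3e^{-\x}$, every $f\in\mathcal E(\x)$ satisfies
\[
\sigma^{-2}\|A(f)-A(f^*)\|^2\le\|Gf\|^2+C\{R^*+\N(f)+\x\}.
\]
\end{corollary}

The coverage is the usual property of mixture likelihood ratios. The new part is the bound on the size.

\subsection{Minimax risk for a nonlinear operator $A$}\label{Sminimax}

Let $G_0$ be positive definite, $\F=\{f:\|G_0f\|\le1\}$, and $g^*=A(f^*)$. Write $s_1(B)\ge s_2(B)\ge\dots$ for the singular values of $B$, continued by zeros. We add two conditions, with $\kappa>1/2$ and $\beta>1/2$.

\begin{description}
\item[$(G_\kappa)$] The $j$th smallest eigenvalue of $G_0$ is at least $j^\kappa$.
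\item[$(S_\beta)$] $s_j\bigl(\nabla A(f)G_0^{-1}\bigr)\le aj^{-\beta}$ for all $j$ and all $f$ with $\|f\|\le2$.
\end{description}

For $\sigma\le1$ put
\[
b=\min(\beta,k\kappa),\qquad J=\sigma^{-2/(2b+1)},\qquad G^2=JG_0^2 ,
\]
so that $J^{-b}=\sigma\sqrt J=\sigma^{2b/(2b+1)}$. In the next two theorems the constants depend only on $k,\kappa,\beta,a,L$.

\begin{theorem}\label{Tupper}
Assume $(G_\kappa)$ and $(S_\beta)$.
\begin{enumerate}
\item[(i)] For $0<\eta\le1$, the set $A(\F)$ can be covered by at most $\exp(C\eta^{-1/b})$ balls of radius $\eta$.
\item[(ii)] Let $\tilde f$ maximize $\mathcal L_G$ over $\{\|f\|\le1\}$. For each $f^*\in\F$, with probability at least $1-3e^{-J}$,
\[
\|A(\tilde f)-A(f^*)\|\le CJ^{-b},\qquad\|G_0\tilde f\|\le C .
\]
\item[(iii)] For each $f^*\in\F$, with probability at least $1-2e^{-J}$,
\[
\Pi\bigl(\|A_k(f,h)-A(f^*)\|>CJ^{-b}\bigm|Y\bigr)\le e^{-J}.
\]
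\end{enumerate}
\end{theorem}

Part (i) also holds for maps between separable Hilbert spaces. Indeed, restriction to the leading eigenvectors of $G_0^{-1}$ and orthogonal projection of the image preserve all conditions, and they preserve any finite separated subset of $A(\F)$ up to an arbitrarily small error.

\begin{theorem}\label{Tlower}
Assume $(G_\kappa)$ and $(S_\beta)$, and let $\varepsilon$ be standard normal. There are constants $K,c_0>0$ such that the following holds with $D=\lceil KJ\rceil$.
\begin{enumerate}
\item[(i)] Suppose that $\beta\le k\kappa$ and that $s_{2D}\bigl(\nabla A(f^\circ)G_0^{-1}\bigr)\ge a^{-1}(2D)^{-\beta}$ at one point $f^\circ\in\F/2$. Then
\[
\inf_{\hat g}\sup_{f^*\in\F}\P\bigl(\|\hat g-A(f^*)\|\ge c_0J^{-\beta}\bigr)\ge\tfrac12 .
\]
\item[(ii)] For every linear map $Q$ into a Euclidean space,
\[
\inf_{\hat f}\sup_{f^*\in\F}\P\bigl(\|Q(\hat f-f^*)\|\ge\tfrac14s_D(QG_0^{-1})\bigr)\ge\tfrac12 .
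\]
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $s_D(QG_0^{-1})\gtrsim D^{-\nu}$. Part (ii) says that $Qf^*$ cannot be estimated faster than $\sigma^{2\nu/(2b+1)}$. By Theorem~\ref{Tupper}(ii), the pMLE attains this rate if $\|Q(f-f')\|\lesssim\|A(f)-A(f')\|^{\nu/b}$ on sets bounded in the norm $\|G_0\cdot\|$. This extends the rate results of \cite{Sp19} for linear operators to nonlinear ones, without any relation between the eigenvectors of $G_0$ and the singular vectors of $\nabla A(f)$.
\end{remark}

\begin{example}
Let $O\subset(0,1)^d$ be any open set. Let $a_0$ be measurable and bounded away from zero and infinity, and let $\varphi\in H^{-1}(O)$. Let $A(f)$ be a finite-dimensional $L^2$-projection of the solution $u_f\in H_0^1(O)$ of $-\operatorname{div}(a_0e^f\nabla u)=\varphi$. Expand $f$ in the first $m$ trigonometric functions, and set $\|f\|^2=\sum j^{2t/d}f_j^2$ and $\|G_0f\|^2=\sum j^{2s/d}f_j^2$ with $t>d/2$ and $s>t+d/2$. Every derivative of $A$ is bounded on bounded sets, so $(A_k)$ holds for each $k$ after a cut-off.

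Up to bounded factors, $\nabla A(f)$ is the multiplication $h\mapsto h\,a_0e^f\nabla u_f$ into $L^2$, followed by a map into $H_0^1$ and the embedding $H_0^1\subset L^2$. On the frequencies above $j$, the multiplication has squared Hilbert--Schmidt norm $O(j^{1-2s/d})$ relative to $\|G_0\cdot\|$. Its singular values are therefore $O(j^{-s/d})$, and $(S_\beta)$ holds with $\beta=(s+1)/d$. We obtain the prediction rate $\sigma^{2(s+1)/(2s+2+d)}$ of \cite{NGW}, with no smoothness assumption on $O$, $a_0$ or $\varphi$.
\end{example}

\subsection{Sharpness}

The next result shows that the term $k\kappa$ is needed, and that the calmed operator cannot be replaced by either of the two existing constructions. The noise is standard normal.

\begin{proposition}\label{Psharp}
Fix $\kappa>1/2$ and $k\ge2$, and let $J\ge4$ run through the integers.
\begin{enumerate}
\item[(i)] Let $\sigma=J^{-k\kappa-1/2}$. There are $G_0$ satisfying $(G_\kappa)$ and $A$ satisfying $(A_k)$ and $(S_\beta)$ for every $\beta$, with $L,a$ depending only on $k$, such that
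\[
\inf_{\hat g}\sup_{f^*\in\F}\P\bigl(\|\hat g-A(f^*)\|\ge J^{-k\kappa}/3\bigr)\ge\tfrac12 .
\]
\item[(ii)] Let $\sigma=J^{-2\kappa-1/2}$. There are $G_0$ satisfying $(G_\kappa)$, a quadratic $A:\R^J\to\R^2$ with $\|\nabla A(0)\|\le1$ and $\|\nabla^2A\|\le2$, and $f^*\in\F$ with the following property. Let $\Pi_{\mu,T}$ be the posterior for the prior $\mathcal N(0,\mu^{-1}G_0^{-2})$ and the likelihood $\exp\{-\|Y-A(f)\|^2/(2T\sigma^2)\}$. As $J\to\infty$,
\[
\inf_{\mu>0,\ 1\le T\le2}\Pi_{\mu,T}\bigl(\|A(f)-A(f^*)\|\ge e^{-6}\sigma^{4\kappa/(4\kappa+1)}\bigm|Y\bigr)\to1
\]
in probability. With $G=G_0$, the pMLE over the unit ball and the calmed posterior with $k=3$ converge at the rate $\sigma\sqrt{\log(1/\sigma)}$.
\item[(iii)] Let $A(f)=ff^\top$ map $\R^J$ to the symmetric matrices with the Frobenius norm, and let $G^2=JI$ and $\sigma^2=1/J$. With $k=3$ and $\delta=1$, one has $\N(f)\le CJ$ for $\|f\|\le1$. On the other hand, if a symmetric $\Gamma$ satisfies $\|\Gamma A(f)\|^2\le M\|Gf\|^2$ for $\|f\|\le1$, then
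\[
\tr(I+\sigma^2\Gamma^2)^{-1}\ge\frac{J(J+1)}{2(1+2M)} .
\]
\end{enumerate}
\end{proposition}

By (iii), the coordination condition $(G|\Gamma)$ of \cite{Sp19} for an image prior $\mathcal N(0,\Gamma^{-2})$ cannot in general hold uniformly in the truth with a dimension-free constant.

\section{Proofs of the main results}\label{Sproofs}

Put $S=(G^2+\q\,\delta^{-2}I)^{-1/2}$. The definition of $\q$, the inequality $x/(1+x)\le\log(1+x)$ and \eqref{ld} give
\begin{equation}\label{qfacts}
S^2\le G^{-2},\qquad\tr S^2\le\delta^2,\qquad\ld(t\delta^{-2}G^{-2})\le t\quad\text{for }t\ge\q .
\end{equation}
Polynomials are extended to $\CC^m$ with its Hermitian norm, and $B^*$ denotes the conjugate transpose of a matrix $B$.

\subsection{A lower bound for the complex marginal likelihood}

For $\theta>0$, let $\pi_\theta$ be the law of $z=(f+ih)/\theta$ under $\pi$. Its density on $\CC^m$ is
\[
(2\pi)^{-m}\det(\theta^2G^2)\exp(-\theta^2\|Gz\|^2/2).
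\]
All upper bounds rest on the following deterministic inequality.

\begin{proposition}\label{Pkey}
Let $\theta\in[1/4,1]$, $y\in\R^n$, and $c,f\in\R^m$ with $\|f-c\|\le32\delta$. Write $P=P_c$, $\N=\N(f)$ and $\omega(z)=1+\|z-f\|^2/\delta^2$. Then
\[
\int\exp\Bigl\{-\frac{\theta^2\|y-P(z)\|^2}{2\sigma^2}-\N\,\omega(z)^k\Bigr\}\pi_\theta(dz)
\ge\exp\Bigl\{-\frac{\theta^2\|y-P(f)\|^2}{2\sigma^2}-\frac{\theta^2\|Gf\|^2}2-C\N\Bigr\}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: effective dimension at complex points.}
The matrix $B(z)=\sigma^{-1}\nabla P(z)S$ is a polynomial of degree at most $k-2$. For real $u$ with $\|u\|\le\delta$, write $B(f+u)=B_1+B_2$ with $B_1=\sigma^{-1}\nabla A(f+u)S$. By \eqref{taylor} and \eqref{qfacts},
\[
\tr B_2B_2^*\le\sigma^{-2}L^2(33\delta)^{2k-2}\tr S^2\le C\err .
\]
Since $BB^*\le2B_1B_1^*+2B_2B_2^*$ at $f+u$, the rules \eqref{ld} yield $\ld(BB^*)\le2\p(f+u)+C\err\le C\N$ there. Apply Lemma~\ref{Lgrowth} to $v\mapsto B(f+\delta v)$. As $\N\ge1$, it gives
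\begin{equation}\label{cxdim}
\ld\bigl(B(z)B(z)^*\bigr)\le C\N\,\omega(z)^{k-2},\qquad z\in\CC^m .
\end{equation}

\emph{Step 2: an extended graph.}
Define the polynomial map
\[
\Psi(z)=\Bigl(\theta Gz,\ \ \frac\theta\sigma\{P(z)-y\},\ \ \Psi_0(z)\Bigr),\qquad
\Psi_0(z)=2\sqrt\N\,\Bigl(1,\frac{z-f}\delta\Bigr)^{\otimes k}.
\]
The last block serves to absorb the growth in \eqref{cxdim}. It satisfies $\|\Psi_0\|^2/2=2\N\omega^k$ and, by the product rule, $\nabla\Psi_0^*\nabla\Psi_0\le4k^2\N\omega^{k-1}\delta^{-2}I$.

Fix $z$, and put $t=64k^2\N\omega^{k-1}\ge\q$ and $H=G^2+t\delta^{-2}I$. Then
\[
\nabla\Psi^*\nabla\Psi\le\theta^2\bigl(H+\sigma^{-2}\nabla P^*\nabla P\bigr),\qquad H^{-1}\le S^2 .
\]
By \eqref{qfacts} and \eqref{cxdim}, with some $C_1=C_1(k)$,
\begin{align*}
\log\frac{\det(\nabla\Psi^*\nabla\Psi)}{\det(\theta^2G^2)}
&\le\ld(t\delta^{-2}G^{-2})+\ld\bigl(\sigma^{-2}\nabla P\,H^{-1}\nabla P^*\bigr)\\
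&\le t+\ld(BB^*)\ \le\ C_1\N\omega^{k-1}\ \le\ \N\omega^k+C_1^k\N .
\end{align*}

\emph{Step 3: monotonicity.}
Lemma~\ref{Lmono} with $z_0=f$ and the last display give
\[
e^{-\|\Psi(f)\|^2/2}\le\int\exp\Bigl\{-\frac{\theta^2\|y-P(z)\|^2}{2\sigma^2}-2\N\omega^k+\N\omega^k+C_1^k\N\Bigr\}\pi_\theta(dz).
\]
Since $\omega(f)=1$, this is the assertion with $C=C_1^k+2$.
\end{proof}

\subsection{Proof of Theorem~\ref{Tmle}}

Write $\Delta(f)=\sigma^{-1}\{A(f)-g^*\}$ and $\Delta_c(z)=\sigma^{-1}\{P_c(z)-g^*\}$.

\paragraph{Step 1: centres for the Taylor expansions.}
Let $c_1=0$. Let $c_{j+1}$ minimize $\|Gc\|$ among the points at distance at least $32\delta$ from $c_1,\dots,c_j$. The centres are separated, so $\|Gc_j\|\to\infty$. Hence every $f$ lies at distance less than $32\delta$ from some centre. Let $c=c(f)$ be the first such centre. As $f$ was a candidate when $c$ was chosen,
\begin{equation}\label{net}
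\|f-c\|<32\delta,\qquad\|Gc\|\le\|Gf\| .
\end{equation}

Let $W\sim\mathcal N(0,G^{-2})$. The definition of $\q$ gives $\E\exp\{-\q\|W\|^2/(2\delta^2)\}\ge e^{-\q/2}$. Therefore
\[
\P(\|W\|<2\delta)\ge e^{-\q/2}-e^{-2\q}\ge e^{-\q}.
\]
The Cameron--Martin formula and the symmetry of a ball imply
\[
\P(\|8W-c\|<16\delta)\ge\exp(-\q-\|Gc\|^2/128).
\]
These events are disjoint for different centres. Thus the numbers $\x_c=\x+\q+\|Gc\|^2/128$ satisfy $\sum_ce^{-\x_c}\le e^{-\x}$.

\paragraph{Step 2: the polynomial part.}
Take $\theta=1/4$ and define
\[
Z_c=\int\exp\bigl\{\theta\langle\varepsilon,\re\Delta_c(z)\rangle-\theta^2\|\Delta_c(z)\|^2/2\bigr\}\pi_\theta(dz).
\]
Condition $(E)$ gives $\E Z_c\le1$. So with probability at least $1-e^{-\x}$ we have $\log Z_c\le\x_c$ for all centres.

With $y=g^*+\sigma\varepsilon/\theta$, the exponent in $Z_c$ equals $\|\varepsilon\|^2/2-\theta^2\|y-P_c(z)\|^2/(2\sigma^2)$. Proposition~\ref{Pkey} holds for every $y$. Hence, for all $f$ and $c=c(f)$,
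\[
\theta\langle\varepsilon,\Delta_c(f)\rangle-\frac{\theta^2}2\|\Delta_c(f)\|^2-\frac{\theta^2}2\|Gf\|^2-C\N(f)\le\log Z_c\le\x_c .
\]
By \eqref{taylor}, $\|\Delta_c(f)\|^2\le2\|\Delta(f)\|^2+C\err$. It follows that
\begin{equation}\label{polypart}
\langle\varepsilon,\Delta_c(f)\rangle\le\tfrac14\|\Delta(f)\|^2+\tfrac18\|Gf\|^2+C\N(f)+4\x_c .
\end{equation}

\paragraph{Step 3: the remainder.}
For $j=1,2,\dots$ let $U_j=\{u:\|u\|\le32\delta,\ \|Gu\|\le j\}$. For a standard normal $\gamma$ we have $\langle\gamma,u\rangle\le\|S\gamma\|\,\|S^{-1}u\|$. By \eqref{qfacts}, the Gaussian width of $U_j$ is therefore at most $\delta(j+32\sqrt\q)$.

The map $\phi_c(u)=\sigma^{-1}(A-P_c)(c+u)$ vanishes at zero. By \eqref{taylor}, it is Lipschitz on $U_j$ with constant $C\sqrt\err/\delta$. Apply the two comparison inequalities of Section~\ref{Sext} at the level $\x_c+j$, and use $\x_c\ge\q$. Outside an event of probability at most $\sum_{c,j}e^{-\x_c-j}\le e^{-\x}$, we get for all $c$ and $j$
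\[
\sup_{u\in U_j}\langle\varepsilon,\phi_c(u)\rangle\le C\sqrt\err\,\bigl(j+\sqrt{\x_c}\bigr).
\]
By \eqref{net}, $f-c(f)\in U_j$ for some $j\le2\|Gf\|+1$. Young's inequality gives
\begin{equation}\label{rempart}
\langle\varepsilon,\Delta(f)-\Delta_c(f)\rangle\le\tfrac1{16}\|Gf\|^2+\x_c+C\err .
\end{equation}

\paragraph{Step 4: conclusion.}
Add \eqref{polypart} and \eqref{rempart}, and use $\x_c\le\x+\q+\|Gf\|^2/128$. The coefficient of $\|Gf\|^2$ becomes $29/128<1/4$, which proves \eqref{unif}.

Up to a term free of $f$, we have $\mathcal L_G(f)=\langle\varepsilon,\Delta(f)\rangle-R(f)/2$. By $(E)$, with probability at least $1-e^{-\x}$,
\[
-\langle\varepsilon,\Delta(f^\circ)\rangle\le R(f^\circ)/2+\x .
\]
On the intersection of these events, $\mathcal L_G(\tilde f)\ge\mathcal L_G(f^\circ)$ implies
\[
\tfrac12R(\tilde f)\le R(f^\circ)+\tfrac14R(\tilde f)+C\{\N(\tilde f)+\x\},
\]
and \eqref{mle} follows. \qed

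\subsection{Proof of Theorem~\ref{Tpost} and Corollary~\ref{Cconf}}

Write $\bar\Delta=\sigma^{-1}\{A_k(f,h)-g^*\}$.

\paragraph{Step 1: prior mass.}
Fix $f^\circ$ and let $P=P_{f^\circ}$. For $z=f+ih$ put $\omega=1+\|z-f^\circ\|^2/\delta^2$ and
\[
V(z)=\frac{\|g^*-P(z)\|^2}{2\sigma^2}+\N(f^\circ)\,\omega^k .
\]
Apply Proposition~\ref{Pkey} with $\theta=1$, $y=g^*$ and both points equal to $f^\circ$. This gives
\[
\int e^{-V}d\pi\ge\exp\{-R(f^\circ)/2-C\N(f^\circ)\}.
\]
By \eqref{quad}, $\sum_l\alpha_lP(f+lh)=\re P(z)$. Hence \eqref{taylor} yields
\[
\|A_k(f,h)-\re P(z)\|\le CL\|z-f^\circ\|^k\le C\sigma\sqrt\err\,\omega^{k/2}.
\]
Since $g^*$ is real, $\|\re P(z)-g^*\|\le\|P(z)-g^*\|$. Thus $\|\bar\Delta\|^2\le C_2V$ with some $C_2=C_2(k)\ge1$. By Jensen's inequality,
\[
Z_0:=\int e^{-\|\bar\Delta\|^2}d\pi\ge\Bigl(\int e^{-V}d\pi\Bigr)^{C_2}.
\]
Optimizing over $f^\circ$ proves \eqref{mass}.

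\paragraph{Step 2: the posterior.}
The posterior has the density $e^\ell/\bar Z$ with respect to $\pi$, where
\[
\ell=\tfrac12\langle\varepsilon,\bar\Delta\rangle-\tfrac14\|\bar\Delta\|^2,\qquad
\bar Z=\int e^\ell d\pi=Z(Y)e^{\|\varepsilon\|^2/4}.
\]
Condition $(E)$ gives
\begin{equation}\label{numer}
\E\int e^{\ell+\|\bar\Delta\|^2/8}\,d\pi\le1 .
\end{equation}
Let $d\nu=Z_0^{-1}e^{-\|\bar\Delta\|^2}d\pi$, so that $\bar Z/Z_0=\int e^{\ell+\|\bar\Delta\|^2}d\nu$. Jensen's inequality and $(E)$ give
\begin{equation}\label{denom}
\E(Z_0/\bar Z)\le\int\E\,e^{-\ell-\|\bar\Delta\|^2}d\nu\le1 .
\end{equation}
By Markov's inequality, with probability at least $1-2e^{-\x}$, the posterior mean of $e^{\|\bar\Delta\|^2/8}$ is at most $e^{2\x}/Z_0$. One more use of Markov's inequality and \eqref{mass} prove \eqref{postconc}.

Comparing $f^\sharp$ with an arbitrary $f^\circ$ gives $R(f^\sharp)\le6\|\bar\Delta\|^2+4R(f^\circ)$. This proves the last claim of the theorem.

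\paragraph{Step 3: the confidence set.}
A point $f$ belongs to $\mathcal E(\x)$ exactly when
\[
\tfrac12\langle\varepsilon,\Delta(f)\rangle-\tfrac14\|\Delta(f)\|^2\ge\log\bar Z-\x .
\]
The left side vanishes at $f^*$, and $\E\bar Z\le1$ by \eqref{numer}. This gives the coverage. By \eqref{denom} and \eqref{mass}, the right side is at least $-CR^*-2\x$ with probability at least $1-e^{-\x}$. Under \eqref{unif}, the left side is at most $\{\|Gf\|^2-\|\Delta(f)\|^2\}/8+C\{\N(f)+\x\}$. The size bound follows. \qed

\subsection{Proof of Theorem~\ref{Tent}}

For $f^\circ\in\Upsilon$, apply \eqref{mass} with $g^*=A(f^\circ)$, in which case $R^*\le\N_0$. Let $C_3=C+1$ with $C$ from \eqref{mass}, and let $\rho^2=C_3\sigma^2\N_0$. As $\N_0\ge1$,
\[
\pi\bigl(\|A_k(f,h)-A(f^\circ)\|<\rho\bigr)\ge e^{-C\N_0}-e^{-C_3\N_0}\ge e^{-C_3\N_0}.
\]
These events are disjoint for $2\rho$-separated points of $A(\Upsilon)$. So there are at most $e^{C_3\N_0}$ such points, and a maximal family of them gives the cover. \qed

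\subsection{Proof of Theorems~\ref{Tupper} and \ref{Tlower}}

\paragraph{Upper bounds.}
For $\gamma>1/2$ and $t>0$, comparison with an integral gives
\[
\sum_{j\ge1}\log\{1+(t/j)^{2\gamma}\}\le C_\gamma t .
\]
Take $\delta=J^{-\kappa}\le1$ and recall that $\sigma^{-2}=J^{2b+1}$. For $\|f\|\le2$,
\[
\p(f)\le\sum_j\log(1+a^2J^{2b}j^{-2\beta})\le CJ^{b/\beta}\le CJ .
\]
For a large enough constant $M$,
\[
\ld(MJ\delta^{-2}G^{-2})\le\sum_j\log\{1+M(J/j)^{2\kappa}\}\le C_\kappa M^{1/(2\kappa)}J\le MJ ,
\]
so $\q\le MJ$. Finally, $\sigma^{-2}L^2\delta^{2k}=L^2J^{1+2b-2k\kappa}\le L^2J$.

Hence $\N(f)\le CJ$ on the unit ball. This ball contains $\F$, and $\|Gf\|^2\le J$ on $\F$. Parts (ii) and (iii) of Theorem~\ref{Tupper} follow from Theorems~\ref{Tmle} and \ref{Tpost} with $\x=J$. By Theorem~\ref{Tent}, $A(\F)$ is covered by at most $e^{CJ}$ balls of radius $CJ^{-b}$. This holds for every $J\ge1$, since $\sigma\le1$ is arbitrary, and part (i) follows.

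\paragraph{Reduction of the lower bounds to packings.}
Let $\bar\P$ be the uniform mixture of the laws $\mathcal N(g,\sigma^2I)$ over the centres $g$ of this cover. For each $f^*\in\F$, the Kullback--Leibler divergence of the law of $Y$ from $\bar\P$ is at most
\[
CJ+C^2J^{-2b}/(2\sigma^2)\le C_4J .
\]
Take $K=2(C_4+1)/\log2$. By Fano's inequality, any test between $2^D$ points of $\F$ has maximal error probability at least $1/2$. It remains to find $2^D$ suitably separated points.

For part (ii) we may assume $s_D(QG_0^{-1})>0$. By a volume comparison, the unit ball in the span of the first $D$ right singular vectors of $QG_0^{-1}$ contains $2^D$ points $x_i$ at mutual distances at least $1/2$. The points $G_0^{-1}x_i$ lie in $\F$, and their images under $Q$ are $s_D(QG_0^{-1})/2$-separated. This proves (ii).

\paragraph{A packing of the image.}
Put $s=a^{-1}(2D)^{-\beta}$. The span of the first $2D$ right singular vectors of $\nabla A(f^\circ)G_0^{-1}$ contains a $D$-dimensional subspace $E$ orthogonal to the eigenvectors for the $D$ smallest eigenvalues of $G_0$. For $x\in E$,
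\[
\|\nabla A(f^\circ)G_0^{-1}x\|\ge s\|x\|,\qquad\|G_0^{-1}x\|\le D^{-\kappa}\|x\| .
\]
Let $\Lambda$ be the orthogonal projection onto $\nabla A(f^\circ)G_0^{-1}E$, and let $\mathbb B$ be the unit ball of $E$. For $0<\tau\le1/2$, consider
\[
\phi(x)=\Lambda P_{f^\circ}(f^\circ+\tau G_0^{-1}x),\qquad x\in\mathbb B .
\]
This is a polynomial map of degree at most $k-1$ between $D$-dimensional spaces. Its Jacobian determinant $\psi$ has degree at most $(k-2)D$, and $|\psi(0)|\ge(\tau s)^D$. For each unit vector $v\in E$, Lemma~\ref{Llegendre} gives
\[
\int_0^1|\psi(tv)|\,Dt^{D-1}dt\ge2^{-D}\int_{1/2}^1|\psi(tv)|\,dt\ge(c_1\tau s)^D
\]
with $c_1=c_1(k)>0$. So the mean of $|\psi|$ over $\mathbb B$ is at least $(c_1\tau s)^D$.

By B\'ezout's theorem, each value of $\phi$ has at most $(k-1)^D$ preimages at which $\psi\ne0$. The area formula now shows that $\phi(\mathbb B)$ has at least the volume of a ball of radius $\rho=c_1\tau s/(k-1)$. Therefore it contains $2^D$ points $\phi(x_i)$ at mutual distances at least $\rho/2$.

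The points $f_i=f^\circ+\tau G_0^{-1}x_i$ belong to $\F$. By \eqref{taylor} and $k\kappa\ge\beta$,
\[
\|A(f_i)-P_{f^\circ}(f_i)\|\le L\tau^kD^{-k\kappa}\le L\tau^2D^{-\beta}\le\rho/8
\]
if $\tau$ is a small enough constant. Thus the $A(f_i)$ are $\rho/4$-separated. Since $D\le(K+1)J$, we have $\rho/8\ge c_0J^{-\beta}$, which proves (i). \qed

\subsection{Proof of Proposition~\ref{Psharp}}

(i) Take $m=J$, $n=2^J$, $G_0=J^\kappa I$ and $\rho=J^{-\kappa}$. The ball $\F$ has radius $\rho$ and contains $2^J$ points $f_i$ at mutual distances at least $\rho/2$. Fix a smooth $\chi$ with $\chi(0)=1/2$ and $\chi=0$ on $[1/25,\infty)$. With the standard basis $e_i$ of $\R^n$, set
\[
A(f)=\rho^k\sum_i\chi\bigl(\|f-f_i\|^2/\rho^2\bigr)e_i .
\]
The summands have disjoint supports. So $\nabla A$ has rank at most one, and the first $k$ derivatives are bounded by constants depending only on $k$. The points $A(f_i)=\rho^ke_i/2$ are $\rho^k/\sqrt2$ apart. The corresponding laws of $Y$ have divergence $J/8$ from $\mathcal N(0,\sigma^2I)$. Fano's inequality gives the claim.

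(ii) Write $f=(v,u)\in\R\times\R^{J-1}$ and $\rho=J^{-2\kappa}=\sigma^{4\kappa/(4\kappa+1)}$, so that $\sigma^2=\rho^2/J$. Take
\[
G_0=\operatorname{diag}(1,J^\kappa,\dots,J^\kappa),\qquad A(v,u)=(\rho v,\|u\|^2),\qquad f^*=(1,0).
\]
We work on the event $|\varepsilon_1|,|\varepsilon_2|\le\sqrt J/4$, whose probability tends to one.

If $\mu\ge J$, the posterior of $v$ is normal with mean $(1+\varepsilon_1/\sqrt J)J/(J+T\mu)\le5/8$ and variance at most $1/J$. So $|\rho v-\rho|\ge\rho/4$ with posterior probability at least $1-64/J$.

If $\mu<J$, the posterior density of $t=\|u\|^2/\rho$ is proportional to
\[
t^{(J-3)/2}\exp\bigl\{-J(t-\varepsilon_2/\sqrt J)^2/(2T)-\mu t/2\bigr\}.
\]
On $[0,1]$ the exponential factor lies between $e^{-2J}$ and $1$. So the posterior probability of $t\le e^{-6}$ is at most $e^{2J-3(J-1)}$. This proves the negative statement.

For the positive one take $k=3$, $L=0$ and $\delta^2=2\ge\tr G_0^{-2}$. Then $\err=1$. Since $\nabla A$ has rank at most two, $\N(f)\le C\log(1/\sigma)$ on the unit ball. Apply Theorems~\ref{Tmle} and \ref{Tpost} with $\x=\log(1/\sigma)$.

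(iii) Here $\err=1$ and $\p(f)\le J\log(1+4\|f\|^2)$, which gives the first claim. For $f$ uniform on the unit sphere and a symmetric matrix $B$,
\[
\E\langle B,ff^\top\rangle^2=\frac{(\tr B)^2+2\tr B^2}{J(J+2)} .
\]
Sum this over an eigenbasis of $\Gamma$, weighted by the squared eigenvalues. We get
\[
\frac{2\tr\Gamma^2}{J(J+2)}\le\E\|\Gamma A(f)\|^2\le MJ .
\]
So the average of the $J(J+1)/2$ eigenvalues of $\sigma^2\Gamma^2$ is at most $2M$. Convexity of $x\mapsto1/(1+x)$ completes the proof. \qed

\appendix
\section{Tools}

\subsection{Log-determinants}

The function $\ld$ is increasing and concave on positive semidefinite Hermitian matrices, and $\ld0=0$. For such matrices $B,B'$, for $t\ge1$ and for any matrix $X$,
\begin{equation}\label{ld}
\ld(tB)\le t\ld B,\qquad\ld(B+B')\le\ld B+\tr B',\qquad\ld(XX^*)=\ld(X^*X).
\end{equation}
The first two relations follow from concavity, and the third is Sylvester's identity.

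\subsection{Gaussian integrals over complex graphs}

The next lemma follows from \cite[Corollary 2.3]{Zhu}. We include its short proof.

\begin{lemma}\label{Lmono}
Let $\Psi:\CC^m\to\CC^M$ be a holomorphic polynomial map whose first $m$ components form an invertible linear map. For every $z_0\in\CC^m$,
\[
(2\pi)^{-m}\int_{\CC^m}e^{-\|\Psi(z)\|^2/2}\det\bigl(\nabla\Psi(z)^*\nabla\Psi(z)\bigr)\,dz\ \ge\ e^{-\|\Psi(z_0)\|^2/2}.
\]
\end{lemma}

\begin{proof}
Put $\eta=\Psi(z_0)$ and $\mathcal M=\Psi(\CC^m)-\eta$. This is a properly embedded complex submanifold of $\CC^M=\R^{2M}$, of real dimension $2m$, with volume element $\det(\nabla\Psi^*\nabla\Psi)\,dz$. Complex submanifolds are minimal. Hence $\int_{\mathcal M}\operatorname{div}_{\mathcal M}X=0$ for every smooth compactly supported ambient vector field $X$. The volume of $\mathcal M$ grows polynomially, so a cut-off argument extends this identity to the fields with Gaussian decay used below.

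With the real inner product, define
\[
\rho_t(\xi)=(2\pi t)^{-m}\exp\Bigl\{-\frac{\|\xi\|^2}{2t}-\langle\eta,\xi\rangle\Bigr\},\qquad I(t)=\int_{\mathcal M}\rho_t .
\]
Let the subscripts $\parallel$ and $\perp$ denote tangential and normal components. The tangential gradient of $\rho_t$ is $-\rho_t\,(\xi/t+\eta)_\parallel$. Therefore
\begin{align*}
\partial_t\rho_t&=\rho_t\Bigl(-\frac mt+\frac{\|\xi\|^2}{2t^2}\Bigr),\\
\operatorname{div}_{\mathcal M}\bigl\{\rho_t\,(\xi/t-\eta)\bigr\}&=\rho_t\Bigl(\frac{2m}t-\frac{\|\xi_\parallel\|^2}{t^2}+\|\eta_\parallel\|^2\Bigr).
\end{align*}
Add half of the second line to the first and integrate:
\[
I'(t)=\frac12\int_{\mathcal M}\rho_t\Bigl(\frac{\|\xi_\perp\|^2}{t^2}+\|\eta_\parallel\|^2\Bigr)\ge0 .
\]
Substitute $z=z_0+\sqrt t\,u$ and put $B=\nabla\Psi(z_0)$. Fatou's lemma gives
\[
\liminf_{t\to0}I(t)\ge(2\pi)^{-m}\int_{\CC^m}e^{-\|Bu\|^2/2}\det(B^*B)\,du=1 .
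\]
Thus $I(1)\ge1$. The left side in the lemma equals $e^{-\|\eta\|^2/2}I(1)$.
\end{proof}

\subsection{Polynomial inequalities}

\begin{lemma}\label{Lgrowth}
Let $B(z)$ be a matrix polynomial on $\CC^m$ of degree at most $d$. Suppose that $\ld\{B(u)B(u)^*\}\le N$ for all real $u$ with $\|u\|\le1$. Then for all $z\in\CC^m$
\[
\ld\{B(z)B(z)^*\}\le\log2+2\,\{4(1+\|z\|^2)\}^d\,N .
\]
\end{lemma}

\begin{proof}
We first recall the Bernstein--Walsh inequality for the real ball. A vector-valued polynomial $V$ of degree at most $\ell$ satisfies
\begin{equation}\label{BW}
\|V(z)\|^2\le\{4(1+\|z\|^2)\}^\ell\sup_{u\in\R^m,\ \|u\|\le1}\|V(u)\|^2 .
\end{equation}
To prove it, let $z=x+iy\ne0$ and choose $s>0$ with $\sinh s=\|z\|$. The vector $v=x/\cosh s+iy/\sinh s$ has norm at most one. The curve $\phi(\zeta)=(\zeta v+\zeta^{-1}\bar v)/2$ maps the unit circle into the real unit ball, and $\phi(e^s)=z$. The function $\zeta^{-\ell}V(\phi(\zeta))$ is a polynomial in $1/\zeta$. The maximum principle and $e^s\le2\cosh s$ give \eqref{BW}.

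Let $V_j(z)$ be the vector of all $j\times j$ minors of $B(z)$, with $V_0=1$. It has degree at most $jd$. By the Cauchy--Binet formula,
\[
\det(I+tBB^*)=\sum_jt^j\|V_j\|^2 .
\]
So for $t\ge1$, \eqref{ld} implies $\|V_j(u)\|^2\le t^{-j}e^{tN}$ on the real unit ball. Take $t=2\{4(1+\|z\|^2)\}^d$. Then \eqref{BW} gives $\|V_j(z)\|^2\le2^{-j}e^{tN}$. Summing over $j$ proves the lemma.
\end{proof}

\begin{lemma}\label{Llegendre}
A real polynomial $\psi$ of one variable and degree at most $\ell$ satisfies
\[
|\psi(0)|\le2(\ell+1)^2\,6^\ell\int_{1/2}^1|\psi(t)|\,dt .
\]
\end{lemma}

\begin{proof}
Expand $\psi(t)=\sum_{j\le\ell}c_j\mathcal P_j(4t-3)$ in Legendre polynomials. Since $|\mathcal P_j|\le1$ on $[-1,1]$, we have $|c_j|\le2(2j+1)\int_{1/2}^1|\psi|$. It remains to use $|\mathcal P_j(-3)|\le(3+\sqrt8)^j\le6^j$.
\end{proof}

\subsection{Comparison and information inequalities}\label{Sext}

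The Gaussian width of a bounded set $T$ is $\wid T=\E\sup_{t\in T}\langle\gamma,t\rangle$, where $\gamma$ is standard normal. We use three standard results; see \cite[Chapters 7 and 8]{Ver} and \cite{YB}.

\emph{Sudakov--Fernique inequality.} If a map $\phi$ between Euclidean spaces is $\lambda$-Lipschitz on $U$, then $\wid\phi(U)\le\lambda\wid U$.

\emph{Talagrand's comparison inequality.} Let $\varepsilon$ satisfy $(E)$, let $0\in T$ and $\x\ge1$. With probability at least $1-e^{-\x}$,
\[
\sup_{t\in T}\langle\varepsilon,t\rangle\le C\Bigl(\wid T+\sqrt\x\,\sup_{t\in T}\|t\|\Bigr),
\]
where $C$ is an absolute constant.

\emph{Fano's inequality.} Suppose that each of $M\ge2$ laws has Kullback--Leibler divergence at most $I$ from one common law. Then every test between them has maximal error probability at least $1-(I+\log2)/\log M$.

\begin{thebibliography}{99}
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari (2011). Improved algorithms for linear stochastic bandits. \emph{Adv. Neural Inf. Process. Syst.} 24.
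\bibitem{BPY} A. Bhattacharya, D. Pati and Y. Yang (2019). Bayesian fractional posteriors. \emph{Ann. Statist.} 47.
\bibitem{CS} J. R. Cook and L. A. Stefanski (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89.
\bibitem{Hu} G. Huisken (1990). Asymptotic behavior for singularities of the mean curvature flow. \emph{J. Differential Geom.} 31.
\bibitem{KS} A. Katsevich and V. Spokoiny (2025). A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952.
\bibitem{Kl} B. Klartag (2017). Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv:1702.02315.
\bibitem{KSV} G. Koers, B. Szab\'o and A. van der Vaart (2024). Linear methods for non-linear inverse problems. arXiv:2411.19797.
\bibitem{KL} J. Kuelbs and W. V. Li (1993). Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.} 116.
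\bibitem{LRT} A. Lerario, L. Rizzi and D. Tiberio (2024). Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296.
\bibitem{LZ} Y. Li and G. Zhang (2026). Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.
\bibitem{Nickl} R. Nickl (2023). \emph{Bayesian Non-linear Statistical Inverse Problems.} EMS Press.
\bibitem{NGW} R. Nickl, S. van de Geer and S. Wang (2020). Convergence rates for penalized least squares estimators in PDE constrained regression problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 8.
\bibitem{Ro} H. Robbins (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41.
\bibitem{Sp19} V. Spokoiny (2019). Bayesian inference for nonlinear inverse problems. arXiv:1912.12694.
\bibitem{Sp25} V. Spokoiny (2025). Estimation and inference for Deep Neuronal Networks. arXiv:2305.08193.
\bibitem{St} L. A. Stefanski (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18.
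\bibitem{Ver} R. Vershynin (2018). \emph{High-Dimensional Probability.} Cambridge University Press.
\bibitem{Wang} S. Wang (2026). Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability. arXiv:2601.09007.
\bibitem{YB} Y. Yang and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.
\bibitem{Yo} Y. Yomdin (1983). The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264.
\bibitem{YC} Y. Yomdin and G. Comte (2004). \emph{Tame Geometry with Application in Smooth Analysis.} Springer.
\bibitem{Zh} T. Zhang (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34.
\bibitem{Zhu} J. J. Zhu (2017). Moving-centre monotonicity formulae for minimal submanifolds and related equations. arXiv:1704.08195.
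\end{thebibliography}

\end{document}
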